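# EXACT EVALUATION OF THE CHARACTERISTIC DISTANCE COSTS ONE MATRIX PRODUCT PER PERMUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The characteristic distance statistic of Li, Shi and Zhang compares two samples of total size $N$ in $\mathbb R^p$. Its defining formula takes $O(N^4p)$ operations per permutation. We determine how far this cost can be reduced, for comparable sample sizes and in exact real arithmetic with the elementary functions. Evaluating the statistic for $B$ distinct splits of the pooled sample costs $BN^{\omega+o(1)}$ operations whenever $1\le p\le N$, where $\omega$ is the exponent of matrix multiplication. The lower bound is unconditional, holds at almost every data set, and holds already for univariate data. When $p$ is a larger power of $N$, only the cost of the Gram matrix must be added. If the permutations mix the two samples, even the accept/reject decision needs order $N^\omega$ operations in the worst case. These bounds do not cover approximate evaluation, for which we give a reduction from clique counting.

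*Key words and phrases:* Ax–Schanuel theorem, Characteristic distance, Computational lower bound, Matrix multiplication, Permutation procedure, U-statistic.

## 1. Introduction

A permutation test evaluates its statistic hundreds of times, so the cost of evaluation limits the sample sizes at which it can be used. For the energy distance (Székely and Rizzo, 2004) and the maximum mean discrepancy (Gretton et al., 2012), one matrix of pairwise values serves all permutations. For univariate data, sorting gives nearly linear algorithms for some kernels (Bodenham and Kawahara, 2023).

Li, Shi and Zhang proposed the characteristic distance, which compares two characteristic functions at standardized differences of the observations. In their Section 5.3 they report a cost of $O(N^4p)$, give this as a reason for keeping their simulations small, and leave its improvement to future work.

One line of research speeds up such sums by factorizing them. Short cycles in graphs can be counted by matrix products (Alon, Yuster and Zwick, 1997), and Chen, Liu and Zhang (2025) develop tensor contraction for U-statistics with decomposable kernels. Our upper bound is an instance of this idea.

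A second line concerns lower bounds. Shamos and Yuval (1976) used complex analysis to show that the mean interpoint distance in the plane needs quadratically many square roots. Grigoriev and Vorobjov (1994) studied computation trees with transcendental gates. The closest result we know is due to Saha, Xu, Ye and Yu (2026). For circuits with exponential and logarithmic gates, they show that a transformer costs one matrix product per attention head. That bound needs an embedding dimension of order $N$, so that arbitrary matrices fit into the input. In small dimension their bound is quadratic per head and rests on a complexity hypothesis.

A univariate sample consists of only $N$ numbers, so an arbitrary $N\times N$ matrix does not fit into it. Moreover, all permutations use the same numbers. We overcome both obstacles by perturbing the algorithm while keeping the data fixed. The contributions are as follows.

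- **A faster exact formula**: after the Gram matrix, each permutation costs $O(N^{\omega+\varepsilon})$ operations, or $O(N^3)$ with ordinary multiplication.
- **A matching lower bound**: for comparable sample sizes, exact evaluation of $B$ distinct splits needs order $BN^\omega$ operations in every dimension. No polynomial factor can be saved by sharing work between permutations.
- **Hardness of the decision**: for permutations that mix comparable samples, merely deciding whether to reject needs order $N^\omega$ operations in the worst case.
- **High dimension**: for $p=\lfloor N^\beta\rfloor$ and comparable sample sizes, the cost of exact evaluation is determined up to a factor $N^{o(1)}$.

The main tool is the theorem of Ax (1971). The principle that identities between elementary functions follow from the addition law of the exponential goes back to it and to the structure theorem of Risch (1979). We also use Taylor truncation (Strassen, 1973), the asymptotic sum inequality (Schönhage, 1981), and ideas for passing from tests to evaluation (Bürgisser and Lickteig, 1992; Bürgisser, 2004).

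Section 2 defines the problem and gives the algorithm. Sections 3 and 4 state the lower bounds. Section 5 treats finite precision, and Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Characteristic distance and its computation

Let $n,m\ge4$ and $N=n+m$. The pooled sample $Z_1,\dots,Z_N\in\mathbb R^p$ is a point $z\in\mathbb R^d$, where $d=Np$. Put $G_{jk}=\langle Z_j,Z_k\rangle$ and

$$\Phi_{jqkl}=\langle Z_j-Z_q,Z_k-Z_l\rangle=G_{jk}-G_{qk}+G_{ql}-G_{jl}.$$

We write $(n)_r$ for the falling factorial and $\sum^*$ for a sum over distinct indices. A *part* is a subset $S\subset\{1,\dots,N\}$ of size $n$ or $m$. A *split* is an unordered pair $\{S,S^c\}$ of parts. In formulas about one part we name the sizes so that $|S|=n$.

**Definition 1.** (Empirical characteristic distance) For a part $S$, let

$$U_S=\frac1{(n)_3}\sum^*_{j,k,l\in S}(G_{jk}-G_{jl})^2,\qquad s_S=U_S^{-1/2},$$

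$$A(S)=\Bigg[\frac1{(n)_4}\sum^*_{j,q,k,l\in S}+\frac1{(n)_2(m)_2}\sum^*_{\substack{j,q\in S\\k,l\notin S}}-\frac2{(n)_3\,m}\sum^*_{\substack{j,q,k\in S\\l\notin S}}\Bigg]\cos(s_S\Phi_{jqkl}).\tag{2.1}$$

The statistic of the split is $T(S)=A(S)+A(S^c)$.

This is formula (2.3) of Li, Shi and Zhang. The normalizers belong to the statistic, so they change with the permutation. We work on the set $\mathcal D$ where every $U_S$ is positive. Its complement has measure zero.

**Definition 2.** (Algorithm) For given $n,m,p$ and given splits, an algorithm is a finite computation tree with input $z$ and arbitrary real constants. It may add, multiply by constants, and branch on signs. Its *nonlinear operations* are products, quotients, real powers, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$.

Upper bounds will count all operations. Lower bounds will count only the nonlinear ones.

Let $\langle a,b,c\rangle$ be the tensor of multiplying an $a\times b$ matrix by a $b\times c$ matrix, and let $R$ denote tensor rank over $\mathbb C$. The exponent $\omega(1,\beta,1)$ is the limit of $\log_NR(\langle N,\lfloor N^\beta\rfloor,N\rangle)$, and $\omega=\omega(1,1,1)\ge2$. A recent preprint gives $\omega\le9/4$ (OpenAI, 2026), but we use no numerical value of $\omega$.

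**Proposition 1.** *For $j\in S$, put $E_{jk}=\exp(is_SG_{jk})$ if $k\ne j$, and $E_{jj}=0$. Let $E_1,E_2$ be the column blocks of $E$ indexed by $S,S^c$. Put $P=E_1E_1^*$ and $P'=E_2E_2^*$. Then*

$$A(S)=\frac1{(n)_2}\sum^*_{j,q\in S}\left\{\frac{|P_{jq}|^2-(n-2)}{(n-2)_2}+\frac{|P'_{jq}|^2-m}{(m)_2}-\frac{2\operatorname{Re}(P_{jq}\overline{P'_{jq}})}{(n-2)m}\right\}.$$

**Theorem 1.** *Given the Gram matrix, $B$ values of $T$ can be computed in $O(BN^{\omega+\varepsilon})$ operations, for every $\varepsilon>0$. With ordinary matrix multiplication, the whole computation takes $O(N^2p+BN^3)$ operations.*

## 3. Main theorems in the multivariate case

The results of this section hold for every $p\ge1$. Throughout, put

$$h=\lfloor\min(n,m)/3\rfloor .$$

**Theorem 2.** *Fix $B$ distinct splits $\{S_b,S_b^c\}$ and an algorithm. At Lebesgue-almost every data set for which the algorithm returns $T(S_1),\dots,T(S_B)$, or merely their sum, it performs at least $Bh^\omega/9$ nonlinear operations.*

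In particular, the bound holds with probability one for a correct algorithm whenever both populations have densities. This includes the null hypothesis.

The reason is that $T$ is a Laurent polynomial in the quantities $\exp(is_SG_{jk})$. These are algebraically independent even when $p=1$. We show that a correct algorithm, slightly modified, still evaluates that polynomial when they are perturbed freely. Different splits have different normalizers, so they give independent problems.

A test need not compute its statistic, since it returns one bit. Let $\{S_0,S_0^c\}$ be the observed split. The permutation test rejects when

$$\frac{1+\#\{1\le b\le B:T(S_b)\ge T(S_0)\}}{B+1}\le\alpha.\tag{3.1}$$

We say that the permutations *mix the samples* if, for each $b\ge1$, each of $S_0,S_0^c$ meets each of $S_b,S_b^c$ in at least $N^{4/5}$ indices.

**Theorem 3.** *Suppose $N$ exceeds an absolute constant, the permutations mix the samples, and $1/(B+1)\le\alpha<1$. Any algorithm that decides (3.1) correctly on $\mathcal D$ performs at least $(h^\omega-6)/27$ nonlinear operations on some nonempty open set of data.*

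**Remark 1.** If $\min(n,m)\ge cN$ for a constant $c>0$ and $B$ is polynomial in $N$, uniformly random permutations mix the samples with probability tending to one. This follows from the hypergeometric tail bound.

## 4. Main theorems in the high-dimensional case

When $p$ is large, the Gram matrix may be the most expensive step of Theorem 1. Its cost cannot be avoided either.

**Theorem 4.** *Let $p>N$, and fix a split and an algorithm. At almost every data set for which the algorithm returns $T(S)$, it performs at least $R(\langle h,p-N,h\rangle)/9$ nonlinear operations.*

**Corollary 1.** *Suppose $\min(n,m)\ge cN$ for a constant $c>0$. The least worst-case number of operations needed to evaluate $T$ exactly for $B$ distinct splits is*

$$BN^{\omega+o(1)}\quad\text{if }1\le p\le N,$$

$$N^{o(1)}\{BN^\omega+N^{\omega(1,\beta,1)}\}\quad\text{if }p=\lfloor N^\beta\rfloor\text{ for a fixed }\beta>1.$$

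## 5. Finite precision and comparison with other tests

The next result concerns ordinary computation on integers. It shows that the obstacle does not come from infinite precision alone.

**Theorem 5.** *Let $p=1$ and $n=m$. Suppose that, for some $\varepsilon>0$ and $c\ge1$, $T$ can be approximated within $N^{-4}$ in time $O(N^c)$ for all integer data with at most $N^\varepsilon$ bits per observation. Then, for each fixed integer $r>1/\varepsilon$, the $3r$-cliques of a graph on $v$ vertices can be counted in time $O(v^{cr}+v^{r+C})$, where $C$ is an absolute constant.*

Thus $c<\omega$ would improve, for large $r$, on the time $v^{\omega r+o(1)}$ of Nešetřil and Poljak (1985).

Theorem 2 also separates the characteristic distance from its competitors without any hypothesis. The energy distance and the maximum mean discrepancy with a common kernel are sums of quadratic forms in the label vectors. Hence, for $p\le N$, they can be evaluated for $N$ splits by one matrix product, in $O(N^{\omega+\varepsilon})$ operations in total. For comparable sample sizes, the same task for $T$ needs order $N^{\omega+1}$ operations.

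## 6. Discussion

The cost $O(N^4p)$ can be reduced to that of a Gram matrix and a bounded number of matrix products per permutation. For exact evaluation with comparable sample sizes and polynomially large dimension, this is optimal up to $N^{o(1)}$.

Our bounds do not exclude Monte Carlo or series approximations that give the same decision on most data sets. Theorems 3 and 5 are worst-case statements: the first uses data near a tie, and the second uses samples of very different scales.

Two questions remain open. We do not know whether the factor $B$ is also necessary for the decision alone. Also, that factor comes from standardizing each part separately. With a pooled normalizer our proof would not produce it, and work might then be shared between permutations.

## Supplementary Materials

### S1. Proofs of Proposition 1 and Theorem 1

For $j\ne q$, the zero diagonal gives

$$P_{jq}=\sum_{k\in S\setminus\{j,q\}}e^{is_S\langle Z_j-Z_q,Z_k\rangle},\qquad P'_{jq}=\sum_{l\notin S}e^{is_S\langle Z_j-Z_q,Z_l\rangle}.$$

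Expanding the three products and removing the terms with $k=l$ yields (2.1). Moreover,

$$U_S=\frac2{(n)_3}\sum_{j\in S}\Big\{(n-1)\sum_{k\in S\setminus\{j\}}G_{jk}^2-\Big(\sum_{k\in S\setminus\{j\}}G_{jk}\Big)^2\Big\}.$$

So each part needs two matrix products and $O(N^2)$ further operations. ∎

### S2. Two known results

**Ax's theorem** (Ax, 1971). Let $x_1,\dots,x_r$ be holomorphic functions on a connected complex manifold, linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{trdeg}_{\mathbb C}\mathbb C(x,e^x)\ge r+\operatorname{rank}(dx)$.

We use the following form. Let $H\subset\mathbb C^d$ be a connected complex submanifold. Let $x$ be a finite family of holomorphic functions on $H$, of $\mathbb Q$-rank $r$ modulo constants. Then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z,x,e^x)\ge r+\dim H.\tag{S.1}$$

Indeed, one can adjoin $\dim H-\operatorname{rank}(dx)$ coordinates, each raising the rank of the differentials. Each therefore also raises the transcendence degree.

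Suppose now that $H$ is open, or is the graph of an algebraic function, and that the $x_i$ are algebraic over $\mathbb C(z)$. By (S.1), the exponentials of a $\mathbb Q$-basis modulo constants are algebraically independent. It follows that

$$\text{the }e^{x_i}\text{ are linearly independent if no }x_i-x_j\ (i\ne j)\text{ is constant.}\tag{S.2}$$

**The asymptotic sum inequality** (Schönhage, 1981; Bürgisser, Clausen and Shokrollahi, 1997, Chapters 15 and 20). If the direct sum of $B$ copies of $\langle h,h,h\rangle$ is a limit of tensors of rank at most $r$, then

$$Bh^\omega\le r.\tag{S.3}$$

### S3. Four lemmas

Let $\Omega\subset\mathbb C^d$ be a small ball centered at a point of $\mathcal D$. For all parts $S$ and all pairs $j\neq k$, put

$$\theta_{S,jk}=\theta_{S,kj}=is_SG_{jk}.$$

These functions form a holomorphic map $\theta:\Omega\to\mathbb C^M$. In (2.1), replace $\cos(s_S\Phi_{jqkl})$ by $\cosh\phi_{jqkl}$, where

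$$\phi_{jqkl}=\vartheta_{S,jk}-\vartheta_{S,qk}+\vartheta_{S,ql}-\vartheta_{S,jl}$$

and $\vartheta\in\mathbb C^M$ is a free variable. Doing the same for $S^c$, we obtain a nonconstant Laurent polynomial $f_S$ in $e^\vartheta$ with $T(S)=f_S(\theta(z))$. Distinct splits use disjoint sets of variables.

**Lemma 1.** *The functions $1$ and $s_S$, over all parts $S$, are linearly independent over $\mathbb C(z)$. The coordinates of $\theta$ are linearly independent over $\mathbb Q$ modulo constants, and their exponentials are algebraically independent.*

*Proof.* Let $u\in S$. Fix all coordinates except the first coordinate of $Z_u$ at generic real values. Then $U_S$ is a real polynomial of degree two. It has no real root, because some triple in $S$ avoids $u$. So it is not a square over $\mathbb C$. If $u\notin S'$, then $U_{S'}$ becomes a positive constant.

Hence neither $U_S$ nor $U_SU_{S'}$, for $S\ne S'$, is a square in $\mathbb C(z)$. Square roots from distinct square classes are linearly independent, by Kummer theory. This proves the first claim. The second follows because the polynomials $G_{jk}$, $j<k$, are linearly independent. The third follows from (S.1). ∎

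A *program with $\nu$ gates* is a sequence of holomorphic functions $v_1,\dots,v_\nu$, where $v_i=\exp u_i$ or $v_i=\log u_i$. Each $u_i$ is a complex affine combination of the inputs and $v_1,\dots,v_{i-1}$. The output $F$ is an affine combination of the inputs and all the $v_i$.

Where its operands do not vanish, each nonlinear operation of Definition 2 can be performed with at most three gates. For example, $uv=\exp(\log u+\log v)$, while $\cos$ needs two exponentials and $\arctan$ two logarithms.

For small $c\in\mathbb C^\nu$, the *perturbed program* uses the gates $v_i=\exp(u_i+c_i)$ and $v_i=\log u_i-c_i$. Its output is written $F(z;c)$.

**Lemma 2.** *Consider a program on $\Omega$. Let $H$ be either $\Omega$ or a connected smooth complex hypersurface of $\Omega$ contained in no algebraic hypersurface. Let $z_0\in H$. There are a linear subspace $\Lambda\subset\mathbb C^\nu\times\mathbb C^M$ that projects onto $\mathbb C^M$, and an analytic germ $\mathcal Z\subset\Omega\times\Lambda$ at $(z_0,0)$, with these properties.*

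*(i) The codimension of $\mathcal Z$ is at most $d-\dim H$.*

*(ii) Every polynomial relation between $F(z)$ and $e^{\pm\theta(z)}$ on $H$ holds between $F(z;c)$ and $e^{\pm(\theta(z)+w)}$ for $(z,c,w)\in\mathcal Z$.*

*Proof.* Put $(x_i,y_i)=(u_i,v_i)$ for an exponential gate and $(x_i,y_i)=(v_i,u_i)$ for a logarithmic gate. Append the pairs $(\theta_j,e^{\theta_j})$, and perturb them to $(\theta_j,e^{\theta_j+w_j})$. With $\zeta=(c,w)$, every perturbed pair satisfies $y_i=e^{x_i+\zeta_i}$.

Let $\Psi(z,\zeta)=(z,s,x,y)$ list all perturbed values, including the $s_S$. Near $(z_0,0)$ this map is an embedding, since $\zeta_i=\log(y_ie^{-x_i})$.

Let $\mathcal L$ be the lattice of integer vectors $k$ for which the unperturbed function $k\cdot x$ is constant on $H$. Let $\Lambda$ be its annihilator. Then $\dim\Lambda$ is the $\mathbb Q$-rank of $x$ on $H$ modulo constants.

A nonzero algebraic function vanishes only inside an algebraic hypersurface. So, by Lemma 1, no nonzero vector of $\mathcal L$ is supported on the last $M$ coordinates. The same is then true of the complex span of $\mathcal L$. Therefore $\Lambda$ projects onto $\mathbb C^M$.

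Let $V$ be the Zariski closure of $\Psi(H,0)$. It is irreducible, and (S.1) gives

$$\dim V\ge\dim H+\dim\Lambda.$$

Take a point of $V$ near $\Psi(z_0,0)$, and define $\zeta_i=\log(y_ie^{-x_i})$. The equations $s_S^2U_S=1$, the equations $\theta_{S,jk}=is_SG_{jk}$, and the affine equations defining the $u_i$ are polynomial. So they hold on $V$. By induction over the gates, the point equals $\Psi(z,\zeta)$.

For each $k$ in a basis of $\mathcal L$, there is a constant $a$ such that $k\cdot x=a$ and $\prod_i y_i^{k_i}=e^a$ on $H$. These equations also hold on $V$. Hence $e^{k\cdot\zeta}=1$, and since $\zeta$ is small, $k\cdot\zeta=0$. Thus $\zeta\in\Lambda$.

The germ $\mathcal Z=\Psi^{-1}(V)$ therefore lies in $\Omega\times\Lambda$ and has dimension $\dim V$. This proves (i). Property (ii) holds because $F$ is affine in the coordinates of $V$. ∎

We always choose a linear map $C$ with $(Cw,w)\in\Lambda$ for all $w$. Since affine operations are free, $F(z;Cw)$ is then a program in $(z,w)$ with the same $\nu$ gates.

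Given three independent subspaces of increments at a point, the *trilinear part* of a function consists of its Taylor terms of degree one in each.

**Lemma 3.** *Every trilinear part of the output of a program with $\nu$ gates has rank at most $3\nu$.*

*Proof.* Let $\ell_i$ and $q_i$ be the linear and quadratic Taylor terms of $u_i$. Subtract from $v_i$ its tangent approximation as a function of $u_i$. Up to terms of order four, the remainder is

$$a_i\ell_i^2+(2a_i\ell_iq_i+b_i\ell_i^3)$$

for constants $a_i,b_i$. By induction, each $u_i$ and the output are affine functions of the inputs plus linear combinations of earlier remainders. So each $q_i$ lies in the span of the $\ell_j^2$.

The cubic term of the output is therefore $\sum_{j\le\nu}\ell_j^2\ell_j'$, with linear forms $\ell_j'$. The trilinear part of each summand has rank at most three. ∎

**Lemma 4.** *For each part $S$ there is a nonzero Laurent polynomial $\Delta_S$ in the $e^{\vartheta_{S,jk}}$ with this property. Wherever $\Delta_S\ne0$, some trilinear part of $f_S$ in the variables $\vartheta_{S,jk}$ is isomorphic to $\langle h,h,h\rangle$.*

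*Proof.* Choose disjoint $J,Q\subset S$ and disjoint $K,L\subset S^c$, with $|J|=2h$ and $|Q|=|K|=|L|=h$. Omit the subscript $S$. Give $\vartheta$ the increments $\alpha_{jk}$ on $J\times K$, $\beta_{qk}$ on $Q\times K$, and $\gamma_{ql}$ on $Q\times L$.

A term that involves all three kinds of increment has one index in each of $J,Q,K,L$. It belongs to the second sum in (2.1), where it occurs in four orders. With $\kappa=1/\{(n)_2(m)_2\}$, the trilinear part is

$$-2\kappa\sum_{j,q,k,l}\big(e^{\phi_{jqkl}}-e^{-\phi_{jqkl}}\big)\alpha_{jk}\beta_{qk}\gamma_{ql}.$$

Define

$$\alpha^\pm_{kl}=\sum_{j\in J}e^{\pm(\vartheta_{jk}-\vartheta_{jl})}\alpha_{jk}.$$

For each $k$, this is a linear map on $\mathbb C^{2h}$. Its determinant is a nonzero Laurent polynomial, because distinct permutations in its expansion give distinct monomials in the $e^{\vartheta_{jl}}$. Let $\Delta_S$ be the product of these determinants.

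Where $\Delta_S\ne0$, restrict to the subspace $\alpha^-=0$, on which $\alpha^+$ is arbitrary. What remains is

$$-2\kappa\sum_{k,l,q}\alpha^+_{kl}\,\big(e^{-\vartheta_{qk}}\beta_{qk}\big)\big(e^{\vartheta_{ql}}\gamma_{ql}\big).$$

This is the matrix multiplication tensor. ∎

### S4. Proofs of Theorems 2 and 4 and Corollary 1

*Proof of Theorem 2.* Suppose a path with $t$ nonlinear operations returns the correct sum on a set $\mathcal B$ of positive measure. We show that $9t\ge Bh^\omega$. This suffices, as there are finitely many paths.

Follow the path, keeping a real ball in $\mathcal D$ that meets $\mathcal B$ in positive measure and on which all values so far are analytic. An operand either vanishes identically, so that the result is constant, or has a null zero set. In the second case, shrink the ball to avoid that set.

The output agrees with $\sum_bT(S_b)$ on a set of positive measure, hence on the whole ball. On a small complex ball $\Omega$ we thus obtain a program with $\nu\le3t$ gates and output $\sum_bf_{S_b}(\theta(z))$.

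By Lemma 1, there is a real $z_0\in\Omega$ at which every $\Delta_{S_b}$ is nonzero. Apply Lemma 2 with $H=\Omega$. The germ $\mathcal Z$ has codimension zero, so near $(z_0,0)$,

$$F(z;Cw)=\sum_bf_{S_b}(\theta(z)+w).\tag{S.4}$$

Fix $z=z_0$. The summands use disjoint variables. By Lemma 4, the right side has a trilinear part isomorphic to the direct sum of $B$ copies of $\langle h,h,h\rangle$. Lemma 3 and (S.3) give $Bh^\omega\le3\nu\le9t$. ∎

*Proof of Theorem 4.* Obtain (S.4) with $B=1$, at a generic real $z_0$. Choose $J,Q,K,L$ as in Lemma 4, but all of size $h$. Choose a real subspace of dimension $p-N$ orthogonal to all the observations. Within it, move $Z_j$ by $\xi_j$ for $j\in J$, and $Z_k$ by $\eta_k$ for $k\in K$. Put $w_{S,ql}=\gamma_{ql}$ on $Q\times L$, and set the rest of $w$ to zero.

The entry $G_{jk}$ changes by $\langle\xi_j,\eta_k\rangle$. All other changes in $G$, and hence all changes in $U_S$ and $U_{S^c}$, are quadratic in $\xi$ or quadratic in $\eta$. So the trilinear part of (S.4) in $(\xi,\eta,\gamma)$ is

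$$4i\kappa s_S\sum_{j,k}\langle\xi_j,\eta_k\rangle\sum_{q,l}\cosh(\phi_{jqkl})\,\gamma_{ql}.$$

Consider the matrix $(\cosh\phi_{jqkl})$, with rows $(j,k)$ and columns $(q,l)$. Multiply all $e^{\vartheta_{jk}}$, $(j,k)\in J\times K$, by a common variable. The leading coefficient of its determinant in that variable is $\det(e^{\phi_{jqkl}}/2)$. Up to nonzero row and column factors, this last matrix is the Kronecker product of $(e^{-\vartheta_{jl}})$ and $(e^{-\vartheta_{qk}})$, which is generically invertible.

By Lemma 1, $(\cosh\phi_{jqkl})$ is therefore invertible at generic $z_0$. The trilinear part is then isomorphic to $\langle h,p-N,h\rangle$, and Lemma 3 finishes the proof. ∎

*Proof of Corollary 1.* The Gram matrix costs $N^{\omega+o(1)}$ operations if $p\le N$, and $N^{\omega(1,\beta,1)+o(1)}$ in the second case. Theorem 1 gives the upper bounds. Theorems 2 and 4 give the lower bounds, since changing the dimensions of a matrix product by bounded factors changes its rank by a bounded factor. ∎

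### S5. Proof of Theorem 3

Write $T_b=T(S_b)$ and $f_b=f_{S_b}$.

**Step 1: the algorithm computes a function that vanishes on a set of ties.**

The equation $U_S=0$ forces two nontrivial polynomial equations in disjoint sets of variables. So the complement of $\mathcal D$ has codimension at least two, and $\mathcal D$ is connected.

By Lemma 1, all splits have different values of $T$ at generic data. After relabeling the observations, the observed split can be made the largest or the smallest. Hence the rejection region and its complement both have interior points.

The boundary of the rejection region thus separates $\mathcal D$. It is semianalytic and lies in $\bigcup_{b\ge1}\{T_0=T_b\}$. So it has dimension $d-1$, and it contains a real-analytic hypersurface $H_{\mathbb R}$ on which $T_0=T_b$ for one $b\ge1$ (see Bierstone and Milman, 1988).

Follow the algorithm on a ball centered on $H_{\mathbb R}$. Before each branch or nonlinear operation, examine the operands in turn.

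- If an operand vanishes identically on the ball, continue.
- If it is nonzero at a point of $H_{\mathbb R}$ in the ball, pass to a smaller ball around that point on which it has no zero, and continue.
- Otherwise, stop.

All inputs in the current ball have followed the same path. We cannot reach a leaf, since every such ball contains both accepted and rejected data.

So, after $t$ nonlinear operations, we have a program with $\nu\le3t$ gates whose output $F\not\equiv0$ vanishes on a piece of $H_{\mathbb R}$. Locally, $H_{\mathbb R}$ is the graph of one coordinate of some observation $Z_u$ over the other $d-1$ coordinates, which we call free. Complexify this graph to a hypersurface $H\subset\Omega$. Both $F$ and $T_0-T_b$ vanish on $H$.

**Step 2: $H$ lies in no algebraic hypersurface.**

Suppose it does. Then $H$ is the graph of an algebraic function, and (S.2) applies. The difference $T_0-T_b$ is a linear combination of terms $\exp(is_{S'}\Phi')$. Here $S'$ is one of four parts, and $\Phi'$ is one of the polynomials $\Phi_{jqkl}$, with at least two indices in $S'$.

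Let $S$ and $\tilde S$ be the parts of splits $0$ and $b$ that avoid $u$. They are distinct, and $I=S\cap\tilde S$ has at least $N^{4/5}$ elements.

Take $\Phi$ with all four indices in $I$. The term $\exp(is_S\Phi)$ has a positive coefficient. By (S.2), the phase $s_S\Phi$ must agree on $H$, up to a constant, with a different phase $s_{S'}\Phi'$.

It is impossible that both $S'$ and $\Phi'$ avoid $u$. The agreement would then be an identity in free coordinates, contrary to Lemma 1.

Only $O(N^3)$ phases have $u$ among the indices of $\Phi'$. Each agrees with at most one function $s_S\Phi$, again by Lemma 1. But $I$ has at least a constant times $N^{16/5}$ ordered quadruples. For large $N$, three random disjoint quadruples in $I$ therefore avoid these exceptions with positive probability.

For each of these three, $u\in S'$ and $\Phi'$ avoids $u$. Two of them have the same $S'$, since only two of the four parts contain $u$. So on $H$,

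$$s_S\Phi_i=s_{S'}\Phi_i'+c_i\qquad(i=1,2).$$

Eliminating $s_{S'}$ gives

$$s_S(\Phi_1\Phi_2'-\Phi_2\Phi_1')=c_1\Phi_2'-c_2\Phi_1'.$$

This identity involves only free coordinates, and $s_S$ is not rational. Hence $\Phi_1\Phi_2'=\Phi_2\Phi_1'$.

The quadratic forms $\Phi_1,\Phi_2$ use disjoint variables, so they are coprime. Thus $\Phi_1'$ is a constant multiple of $\Phi_1$. But $\Phi_1'$ involves an index in $S'$, and $S'\cap I=\emptyset$. This is a contradiction.

**Step 3: perturbing the set of ties.**

Choose a variable $\vartheta_*$ on which $f_b$ depends, and write $\partial_*$ for the derivative in it. Suppose $\partial_*f_b(\theta(z))$ vanished throughout $H$. By Lemma 2(ii), the equations $f_0=f_b$ and $\partial_*f_b=0$ would both hold on $\mathcal Z$.

They define a set of codimension at least two, because $f_0$ is nonconstant and uses other variables than $f_b$. Since $(z,c,w)\mapsto\theta(z)+w$ is a submersion on $\Omega\times\Lambda$, this contradicts Lemma 2(i).

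So choose $z_0\in H$ with $\partial_*f_b\ne0$, and apply Lemma 2 there. The equation $f_0=f_b$ defines a smooth hypersurface of $\Omega\times\Lambda$ containing $\mathcal Z$. By (i), the two germs coincide. By (ii), near $(z_0,0)$,

$$f_0(\theta(z)+w)=f_b(\theta(z)+w)\quad\Longrightarrow\quad F(z;Cw)=0.\tag{S.5}$$

**Step 4: recovering the matrix product.**

Restrict $w$ to an increment $x$ of $\vartheta_*$ and an increment $w'$ of the variables $\vartheta_{S_0,jk}$. Write $g(z,x,w')=F(z;Cw)$. This function is not identically zero, because $g(z,0,0)=F(z)$.

The left side of (S.5) reads

$$f_0(\theta(z)+w')=\varphi(x),\qquad\varphi(x)=a_0+a_1e^x+a_2e^{-x},$$

where the $a_i$ depend only on $z$. Its local solution is a holomorphic function $x=\tau(z,w')$. By (S.5), $g=(x-\tau)^k\tilde g$, where $k\ge1$ and $\tilde g$ does not vanish identically on the graph of $\tau$.

Choose a nearby $(z_1,w_1')$ such that $\tilde g\ne0$ at the corresponding point of the graph, and $\Delta_{S_0}\ne0$ at $\theta(z_1)+w_1'$. Fix $z=z_1$.

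For small $\eta\ne0$, the equation $(x-\tau)\tilde g^{1/k}=\eta$ has a holomorphic solution $x=\tau_\eta(w')$. It is a simple root of $g=\eta^k$. As $\eta\to0$, $\tau_\eta$ converges to $\tau$ with all derivatives. Iterate

$$x_0=\tau_\eta(w_1'),\qquad x_{i+1}=x_i-\frac{g(z_1,x_i,w')-\eta^k}{\partial_xg(z_1,x_0,w_1')}.$$

Each step gains one order of accuracy in $w'-w_1'$. Hence $x_3=\tau_\eta+O(|w'-w_1'|^4)$.

The denominator is a constant, so $\varphi(x_3)$ is a program in $w'$ with at most $3\nu+2$ gates. As $\eta\to0$, its cubic Taylor term at $w_1'$ converges to that of $\varphi(\tau)=f_0$.

By Lemmas 3 and 4, $\langle h,h,h\rangle$ is a limit of tensors of rank at most $9\nu+6$. Now (S.3) gives $h^\omega\le27t+6$. Every input in the last ball of Step 1 performs these $t$ operations. ∎

### S6. Proof of Theorem 5

We pack vectors into integers by Kronecker substitution; see Williams (2018) for a related use of packing in geometric lower bounds. Implied constants may depend on $r$, and $v$ is large.

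Identify the $r$-subsets of vertices with their indicator vectors $x$. If $x$ is a clique, let $y(x)$ indicate the vertices that fail to be adjacent to every vertex of $x$. Otherwise let $y(x)=\mathbf 1$.

Let $J,Q,K,L$ be four copies of the family of $r$-subsets. The first sample is indexed by $J\cup Q$ and the second by $K\cup L$, so $N=4\binom vr$. Using four blocks of $v$ coordinates, choose vectors $a_j$ for the first sample and $b_k$ for the second, with entries in $\{0,\pm1\}$. Their inner products are to be

$$\langle x_j,y(x_k)\rangle\ \text{ on }J\times K,\qquad-\langle x_k,y(x_q)\rangle\ \text{ on }Q\times K,$$

$$\langle x_q,y(x_l)\rangle\ \text{ on }Q\times L,\qquad-\langle x_j,\mathbf 1-x_l\rangle\ \text{ on }J\times L.$$

All are at most $r$ in absolute value. On $J\times Q\times K\times L$, the quantity $\psi=\langle a_j-a_q,b_k-b_l\rangle$ is a sum of four nonnegative terms. It vanishes exactly when $x_j=x_l$ and the sets $x_j,x_k,x_q$ partition a $3r$-clique. Let $W$ be the number of such ordered partitions.

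Put $\rho=2r+1$. Append one coordinate, equal to $1,-1,\rho,-\rho$ on $J,Q,K,L$ respectively. Now, over all $j,q$ in the first sample and $k,l$ in the second:

- $|\psi|<6\rho$;
- $\psi=4\rho$ for exactly $2W$ quadruples;
- $|\langle a_j-a_q,b_l\rangle|<3\rho$.

Let $e=4v+1$ and $\Gamma=12\rho N^{10}$. Define

$$X_j=\sum_{i=1}^ea_{ji}\Gamma^i,\qquad Y_k^0=\sum_{i=1}^eb_{ki}\Gamma^{e-i}.$$

Their normalizers $U_X$ and $U_{Y^0}$ are nonzero averages of squared integers, so both are at least $N^{-3}$. For $t=0,\dots,12\rho-1$, take as second sample

$$Y_k^{(t)}=2\pi\sqrt{U_X}\Big(\Gamma^{4e}+\frac{t}{12\rho\,\Gamma^e}\Big)Y_k^0,$$

and let $T^{(t)}$ be the resulting statistic.

The ratio $X_jY_k^0/\Gamma^e$ equals $\langle a_j,b_k\rangle$ plus a multiple of $\Gamma$ plus $O(v^2/\Gamma)$. Therefore

$$\frac{X_jY_k^{(t)}}{\sqrt{U_X}}\equiv\frac{2\pi t\langle a_j,b_k\rangle}{12\rho}+O(v^2/\Gamma)\pmod{2\pi}.$$

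Consider (2.1) for the first sample, as a function of $t$ and up to this error. The first sum is constant. The second has the frequencies $\psi$, and the third has frequencies below $3\rho$ in absolute value.

For the second sample, scale invariance replaces $Y^{(t)}$ by $Y^0$ and divides $X$ by at least $\Gamma^{4e}N^{-3/2}$. So its contribution is within $O(1/\Gamma)$ of a number independent of $t$. It follows that

$$\frac1{12\rho}\sum_{t=0}^{12\rho-1}T^{(t)}e^{-2\pi it/3}=\frac{2W}{(n)_2^2}+o(N^{-4}).$$

Since $2/(n)_2^2>32N^{-4}$, approximations within $N^{-4}$ determine $W$, and hence the number of cliques.

Near these data, $T$ is Lipschitz with constant $\Gamma^{O(e)}$. We may therefore round to $O(e\log\Gamma)$ binary places and clear the denominator by scale invariance. The resulting integers have $O(v\log v)\le N^\varepsilon$ bits and can be built in time $Nv^{O(1)}$. Only $12\rho$ evaluations are needed. ∎
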